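# Exact Generalization Errors and Fast Uniform Bounds for $k$-Dimensional Coding Schemes in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Keywords:** generalization bound, $k$-dimensional coding schemes, $k$-means clustering, vector quantization, sparse coding, training ratio, entropy power inequality.

## Abstract

Known uniform generalization bounds for $k$-dimensional coding schemes decay like $n^{-1/2}$ in the sample size $n$. Liu, Tao and Xu (2016) suggested that the exponent is larger at finite sample sizes. We show that this happens in high dimensions, and we compute the error exactly in the basic case.

Let the data be a Lipschitz image of a Gaussian vector in $\mathbb R^m$, and let $k$ be exponential in $m$, as in quantization at a fixed rate. For every coding scheme with bounded reconstructions, the generalization error is at most of order $k/n+\sqrt{k/(mn)}$, up to a factor $\ln(en/k)$. Both terms are necessary. The exponent is therefore $1$ until $n$ reaches the number of parameters $mk$, and $1/2$ afterwards.

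For $k$-means with Gaussian data and a fixed integer number of samples per codeword, we find the exact limit of the generalization error. We also find the best possible bound on the expected reconstruction error in terms of the empirical one. For every memoryless source of finite variance, we give a single-letter formula for the minimal empirical error.

## 1 Introduction

A $k$-dimensional coding scheme (Maurer and Pontil, 2010) consists of a compact codebook $Y\subset\mathbb R^k$ and a class of implementations $T\in\mathbb R^{m\times k}$. We work with the class
$$\mathcal T=\Big\{T:\ \|T\|_Y:=\max_{y\in Y}\|Ty\|\le c\Big\}.$$
Given independent copies $x_1,\dots,x_n$ of a random vector $x\in\mathbb R^m$, put
$$f_T(x)=\min_{y\in Y}\|x-Ty\|^2,\qquad R(T)=\mathbb Ef_T(x),\qquad R_n(T)=\frac1n\sum_{i=1}^nf_T(x_i).$$
The *generalization error* is $\sup_{T\in\mathcal T}|R(T)-R_n(T)|$. The choice $Y=\{e_1,\dots,e_k\}$ gives $k$-means clustering and vector quantization, where the columns of $T$ are the codewords.

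We ask how large this error actually is for a regular source when $k$ is much larger than $m$. The main case is the classical regime of source coding, $k\approx e^{\rho m}$ with a fixed rate $\rho>0$. The quotient $n/k$ is called the *training ratio*.

### 1.1 Related work

- **General schemes.** Maurer and Pontil (2010) proved dimensionality-independent bounds. Vainsencher et al. (2011), Gribonval et al. (2015) and Liu et al. (2016) proved bounds of order $\sqrt{mk/n}$, up to logarithms.
- **Worst-case rates for $k$-means.** This line of work includes Bartlett et al. (1998), Fefferman et al. (2016) and Bucarelli et al. (2023). The minimax rate was recently determined in all dimensions (arXiv:2612.45100).
- **Fast rates.** For fixed $k$ and under regularity conditions, the excess risk of the empirical minimizer is $O(1/n)$ (Levrard, 2013). Such results do not concern the supremum over $\mathcal T$.
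- **Training ratio.** The effect of a limited training set on a quantizer was studied by Cohn et al. (1994), Linder (2000), and Kim and Bell (2003), through experiments and bounds. We know of no earlier exact high-dimensional limit at a fixed training ratio greater than one.

Our proofs borrow several ideas. The conditional law of one sample point given the selected function is used by Bu et al. (2020), following Xu and Raginsky (2017). Coarse descriptions of that function appear in Asadi et al. (2018). Our semigroup estimate is of the kind introduced by Otto and Villani (2000). Counting tuples of random vectors by their Gram matrices is familiar from lattice sieving (Herold and Kirshanova, 2017). Amplifying a small probability by concentration follows Frieze (1990).

Section 2 explains what existing arguments give. Section 3 states the results, and Section 4 applies them. Section 5 contains the proofs, and Section 6 concludes.

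## 2 Motivation

For bounded data and losses, Theorem 3 of Liu et al. (2016) bounds the generalization error by
$$O\Big(\sqrt{mk\ln(mkn)/n}\Big).$$
Their Theorem 5 has an exponent above $1/2$. That exponent depends on the deviation being bounded, and the underlying tail estimate is Bernstein's inequality. It therefore leaves open whether the error has a smaller order.

Some assumption on the source is needed. By arXiv:2612.45100, the minimax excess risk of $k$-means on the unit ball has order
$$k^{-2/m}\min\Big\{1,\sqrt{k\min(m,1+\ln k)/n}\Big\}.$$
At a fixed rate, this is $\min\{1,\sqrt{mk/n}\}$.

Now suppose $x\sim\mu:=N(0,I_m/m)$, and write
$$f_T(x)=\|x\|^2-2F_T(x),\qquad F_T(x)=\max_{y\in Y}\Big(\langle x,Ty\rangle-\tfrac12\|Ty\|^2\Big).\tag{1}$$
The function $F_T$ is $c$-Lipschitz. Gaussian concentration and a covering argument give the bound $O(\sqrt\xi)$, where
$$\xi=\frac kn\ln\frac{en}k .$$
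This argument treats every function in the cover as if it had the tails of a linear function. We will show that the part responsible for such tails has a much shorter description than $T$ itself. The remaining part is far more concentrated.

## 3 Main results

Our first tool improves the usual estimate $\sqrt{2\ln(2|\mathcal F|)/n}$ for large classes of Lipschitz functions. Let $N_d=\binom{m+d}{d}$.

**Lemma 1.** *Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\mathbb R^m$. Let $\mathcal F$ be a finite class of $1$-Lipschitz functions, and put $H=\ln(2|\mathcal F|)/n$. For every integer $d\ge1$,*
$$\mathbb E\max_{F\in\mathcal F}\Big|\frac1n\sum_iF(z_i)-\mathbb EF(z_1)\Big|\le C\Big(\frac{H+\sqrt H}{\sqrt d}+d\sqrt{\frac{N_d}n}\Big),$$
*where $C$ is an absolute constant.*

**Theorem 1 (main result one).** *Let $x=\Phi(z)$, where $z\sim\mu$, the map $\Phi$ is $L$-Lipschitz, and $\mathbb E\|x\|^2\le r^2$. Let $n\ge k$, and let $1\le d\le m$ be an integer with $d^2N_d\le k$. For every codebook $Y$,*
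$$\mathbb E\sup_{T\in\mathcal T}|R(T)-R_n(T)|\le C_{c,L,r}\Big(\sqrt{\frac md}\,\xi+\sqrt{\frac\xi d}\Big).$$
*In particular, if $k\ge e^{\rho m}$ and $m\ge m_0(\rho)$, the bound is $C_{c,L,r,\rho}\big(\xi+\sqrt{\xi/m}\big)$.*

**Remark 1.** The assumption covers the uniform distribution on $[0,m^{-1/2}]^m$. By Caffarelli's contraction theorem, it also covers every distribution with bounded second moment that has a log-concave density with respect to $\mu$.

For the rest of this section we consider $k$-means with
$$x\sim\mu,\qquad m\to\infty,\qquad \frac{\ln k}m\to\rho\in(0,\infty),\qquad c>0\text{ fixed}.\tag{2}$$

**Definition 1.** Let $D=e^{-2\rho}$ and $g=\sqrt{1-D}$. Put $g_1=1$. For real $j>1$, let $g_j=\sqrt v$, where $v$ is the unique root in $(1/j,1)$ of
$$jv\Big(\frac{j(1-v)}{j-1}\Big)^{j-1}=D^{\,j-1}.\tag{3}$$
Finally, let $D_j=1-g_j^2$ and $\Delta_j=g_j-g$.

The root is unique because the left side of (3) decreases from $1$ to $0$ on this interval. The number $D$ is Shannon's distortion-rate function. Rearranging (3) gives
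$$D_j=D\,(1-1/j)\,(jg_j^2)^{-1/(j-1)}.$$
Hence $g_j>g$, and as $j\to\infty$,
$$D-D_j\sim D\,\frac{\ln j}j,\qquad \Delta_j\sim\frac D{2g}\,\frac{\ln j}j.\tag{4}$$

**Theorem 2 (main result two).** *Assume (2), and let $n/k\to\beta\in\{1,2,\dots\}$. Then, in probability,*
$$\sup_{T\in\mathcal T}\big(R(T)-R_n(T)\big)\to2c\Delta_\beta,\qquad\sup_{T\in\mathcal T}\big(R_n(T)-R(T)\big)\to0 .$$
*Thus the generalization error converges to $2c\Delta_\beta$.*

**Theorem 3 (main result three).** *In the setting of Theorem 2, uniformly over $T\in\mathcal T$, we have $R_n(T)\ge D_\beta-o_P(1)$ and*
$$R(T)\le D+\Big(\Delta_\beta+\sqrt{(R_n(T)-D_\beta)_+}\Big)^2+o_P(1).$$
*Conversely, if $u\ge0$ and $g_\beta+u\le c$, there is a data-dependent $T\in\mathcal T$ such that, in probability,*
$$R_n(T)\to D_\beta+u^2,\qquad R(T)\to D+(\Delta_\beta+u)^2 .$$

**Remark 2.** By (4) and Theorem 2, the term $\xi$ in Theorem 1 cannot be improved, even in its logarithm. The next result treats growing training ratios.

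**Proposition 1.** *Assume (2), $n\ge k$ and $\ln(n/k)=o(m)$. There is $c_0=c_0(c,\rho)>0$ such that, for large $m$,*
$$\mathbb E\sup_{T\in\mathcal T}\big(R(T)-R_n(T)\big)\ge c_0\Big(\frac kn+\sqrt{\frac k{mn}}\Big).$$

## 4 Applications

### 4.1 Dictionary learning and sparse coding

Theorem 1 applies when $Y$ lies in the Euclidean unit ball and the dictionary has bounded operator norm. It also applies to sparse coding with $\|y\|_1\le s$ and $\|Te_i\|\le1$, with $c=s$.

At a positive rate and $n=mk$, these schemes have generalization error $O((\ln m)/m)$. The covering argument of Section 2 gives $O(\sqrt{(\ln m)/m})$ there, and the bound of Liu et al. (2016) does not tend to zero.

The theorem requires $k>m$, so it says nothing about the usual range of non-negative matrix factorization.

### 4.2 Vector quantization and $k$-means clustering

Take $c\ge1$ in Theorem 3. The minimal empirical error converges to $D_\beta$. Among quantizers that minimize $R_n$ up to $o_P(1)$, the largest limiting expected error is exactly $D+\Delta_\beta^2$. By (4), the empirical error is optimistic by order $(\ln\beta)/\beta$, while this worst excess risk has order only $(\ln\beta)^2/\beta^2$.

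At one bit per coordinate we have $D=0.25$, and the limits are as follows.

| Training ratio $\beta$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| Minimal empirical error | 0 | 0.067 | 0.178 | 0.237 |
| Worst expected error of a near-minimizer | 0.268 | 0.260 | 0.252 | 0.250 |
| Generalization error for $c=1$ | 0.268 | 0.200 | 0.081 | 0.015 |

The formula for the empirical error extends to all memoryless sources. For a law $\nu$ on $\mathbb R$ with finite second moment, define
$$g_j(\nu)^2=\sup_\pi\ \mathbb E_\pi\Big(\frac{X_1+\dots+X_j}j\Big)^2 .$$
Here $\pi$ ranges over laws on $\mathbb R^j$ with all marginals equal to $\nu$ and $\mathrm{KL}(\pi\|\nu^{\otimes j})\le(j-1)\rho$. Let $\psi_\nu$ be the least concave function on $[0,\infty)$ with $\psi_\nu(0)=0$ and $\psi_\nu(j)\ge jg_j(\nu)^2$ for all integers $j\ge1$.

**Theorem 4.** *Let the coordinates of $\sqrt m\,x$ be independent with law $\nu$. Suppose that $m\to\infty$, $m^{-1}\ln k\to\rho\in(0,\infty)$ and $n/k\to\beta\in[1,\infty)$. For $k$-means with unrestricted codewords,*
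$$\min_TR_n(T)\to\mathbb E_\nu X^2-\psi_\nu(\beta)/\beta\quad\text{in probability}.$$

## 5 Proofs

### 5.1 Concentration and entropy inequalities

In (F1)–(F3) and Section 5.2, integrals and $L^p$ norms refer to the standard Gaussian measure. For $w\ge0$, let
$$\operatorname{Ent}w=\int w\ln\frac w{\|w\|_1},\qquad I(w)=\int\frac{\|\nabla w\|^2}w=4\|\nabla\sqrt w\|_2^2 .$$

**(F1)** If $F$ is $1$-Lipschitz and $\int F=0$, then $\int e^{\lambda F}\le e^{\lambda^2/2}$. Consequently $\int Fw\le\sqrt{2\|w\|_1\operatorname{Ent}w}$. A convex $1$-Lipschitz function of independent variables in $[-b,b]$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$ (Boucheron et al., 2013).

**(F2)** Let $\Pi_d$ be the orthogonal projection onto the $N_d$-dimensional space of polynomials of degree at most $d$. The Hermite expansion gives $\|\varphi-\Pi_d\varphi\|_2^2\le\|\nabla\varphi\|_2^2/(d+1)$ for $d\ge0$.

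**(F3)** Let $P_s$ be the Ornstein–Uhlenbeck semigroup, and let $w\ge0$ be bounded. Then $I(P_sw)$ is nonincreasing in $s$, and $\int_0^\infty I(P_sw)\,ds=\operatorname{Ent}w$. For Lipschitz $F$, we have $\frac d{ds}\int FP_sw=-\int\langle\nabla F,\nabla P_sw\rangle$ (Bakry et al., 2014).

**(F4)** For a random vector in $\mathbb R^m$ with differential entropy $h(X)$, put $\mathsf N(X)=\frac m{2\pi e}e^{2h(X)/m}$. The entropy power inequality states that $\mathsf N(X+X')\ge\mathsf N(X)+\mathsf N(X')$ for independent $X,X'$ (Cover and Thomas, 2006). Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F5)** Let $j\ge2$ and $W=\{(w_1,\dots,w_j)\in(\mathbb R^m)^j:\sum w_i=0\}$, with its Euclidean volume. For Lebesgue integrable $\varphi\ge0$,
$$\int_W\prod_i\varphi(w_i)^{(j-1)/j}\,dw\le\Big[\Big(\frac j{j-1}\Big)^{m/2}\int_{\mathbb R^m}\varphi(x)\,dx\Big]^{j-1}.$$
This is the geometric Brascamp–Lieb inequality (see Barthe, 1998) for the maps $w\mapsto\sqrt{j/(j-1)}\,w_i$.

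**(F6)** For a unit vector $u$ and $s\in[0,1]$, the spherical cap $C(u,s)=\{v:\langle u,v\rangle\ge s\}$ has normalized area at most $(1-s^2)^{(m-1)/2}$. Under (2), a union bound therefore gives $\mathbb E\max_{a\le k}\langle x,u_a\rangle\le g+o(1)$, uniformly over unit vectors $u_1,\dots,u_k$.

### 5.2 Proof of Lemma 1

Let $\|w\|_*$ be the supremum of $\int Fw$ over $1$-Lipschitz $F$ with $\int F=0$. This seminorm vanishes on constants. By (F2),
$$\|w\|_*\le\|w\|_2,\qquad\|w-\Pi_dw\|_*\le\|w\|_2/\sqrt d.\tag{5}$$

*Step 1: halving the mass.* For integers $l\ge1$ and $i\ge0$, set $p=2^{-i}$, $h=2^l+2i$ and
$$\mathcal D_{l,i}=\{w:\ \|w\|_1\le2^{-i},\ \|w\|_\infty\le2^ie^{2^l}\}.$$
Let $w\in\mathcal D_{l,i}$. Its positive and negative parts satisfy $\operatorname{Ent}w^\pm\le ph$, since $a\ln(M/a)$ increases for $a\le M/e$. If $h\ge d$, then (F1) gives
$$\|w\|_*\le2p\sqrt{2h}\le3ph/\sqrt d.\tag{6}$$

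If $h<d$, take $s=256h/d$. By (F3) and the Cauchy–Schwarz inequality,
$$\|w^\pm-P_sw^\pm\|_*\le\int_0^s\sqrt{p\,I(P_tw^\pm)}\,dt\le\frac{16ph}{\sqrt d},\qquad I(P_sw^\pm)\le\frac{ph}s=\frac{pd}{256}.$$
By (F2), $\sqrt{P_sw^\pm}$ is within $\sqrt p/32$ in $L^2$ of a polynomial of degree at most $d$ and norm at most $\sqrt p$. This ball of polynomials has a $(\sqrt p/32)$-net with at most $65^{N_d}$ elements. For one such element $q$, we get $\|P_sw^\pm-q^2\|_1\le p/8$.

Thus $P_s\mathcal D_{l,i}$ is covered by $65^{2N_d}$ balls of radius $p/4$ in $L^1$. It therefore contains a $(p/2)$-net $\mathcal N_{l,i}$ of at most this size. Every $w\in\mathcal D_{l,i}$ can now be written as
$$w=a+b+w',\qquad a\in\mathcal N_{l,i},\quad\|b\|_*\le32ph/\sqrt d,\quad w'\in\mathcal D_{l,i+1}.\tag{7}$$

*Step 2: approximating a density.* Let $w$ be a bounded probability density, and put $K=\operatorname{Ent}w=\int(w\ln w-w+1)$. Write $w-1=\sum_{l\ge0}w_l$, where
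$$w_0=(w-1)\mathbf 1_{\{w\le e\}},\qquad w_l=(w-1)\mathbf 1_{\{2^{l-1}<\ln w\le2^l\}}\quad(l\ge1).$$
Let $p_l=\|w_l\|_1$. Comparing integrands, and then using Cauchy–Schwarz, gives
$$\|w_0\|_2^2+\sum_{l\ge1}2^lp_l\le CK,\qquad\sum_{l\ge1}\sqrt{p_l}\le C\sqrt K .$$

For each nonzero $w_l$ with $l\ge1$, apply (7) repeatedly, starting from $i_0=\lfloor\log_2(1/p_l)\rfloor$. Once $h\ge d$, discard the remainder by (6). This approximates $w_l$ by a sum of net elements, with error at most
$$\frac C{\sqrt d}\sum_{i\ge i_0}2^{-i}(2^l+2i)\le\frac{C'}{\sqrt d}\big(2^lp_l+\sqrt{p_l}\big).$$

If $\|w_0\|_2\le\sqrt{Hd}$, round $\Pi_dw_0$ to a $\sqrt{H/d}$-net of the polynomial ball of radius $\sqrt{Hd}$. The net has at most $(3d)^{N_d}$ elements. By (5), the error in approximating $w_0$ is at most $(\|w_0\|_2+\sqrt H)/\sqrt d$. If instead $\|w_0\|_2>\sqrt{Hd}$, replace $w_0$ by zero, with error at most $\|w_0\|_2^2/\sqrt{Hd}$.

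At most $d^2$ pairs $(l,i)$ have $h<d$. We have thus defined a map $w\mapsto G(w)$ with at most $\exp(Cd^2N_d)$ values, such that
$$\|w-G(w)\|_*\le\frac C{\sqrt d}\Big(K+\sqrt K+\sqrt H+\frac K{\sqrt H}\Big).\tag{8}$$

*Step 3: conditioning on the maximizer.* Center the functions in $\mathcal F$ and add their negatives. Let $\hat F$ maximize the sample mean, with ties broken by a fixed order. Let $w$ be the conditional density of $z_1$ given $\hat F$, which is bounded because $\hat F$ takes finitely many values. By symmetry, the quantity to be bounded equals $\mathbb E\int\hat Fw\le\mathbb E\|w\|_*$.

Let $Z$ be a function of $\hat F$ with at most $M$ values. The mutual information of $z_1$ and $Z$ is $\mathbb E\operatorname{Ent}\mathbb E[w|Z]$. By independence and symmetry, it is at most $(\ln M)/n$.

Taking $Z=\hat F$ gives $\mathbb EK\le H$. Taking $Z=G:=G(w)$ and using (F1) shows that $\bar w=\mathbb E[w|G]$ satisfies $\mathbb E\|\bar w\|_*\le Cd\sqrt{N_d/n}$. Jensen's inequality gives $\mathbb E\|\bar w-G\|_*\le\mathbb E\|w-G\|_*$. Therefore
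$$\mathbb E\|w\|_*\le2\,\mathbb E\|w-G\|_*+\mathbb E\|\bar w\|_*,$$
and (8) completes the proof. ∎

### 5.3 Proof of Theorem 1

As in Maurer and Pontil (2010), cover $\mathcal T$ in the seminorm $\|\cdot\|_Y$. There is a net in $\mathcal T$ of radius $ck/n$ with at most $(3n/k)^{mk}$ elements. Moving to the net changes $F_T(x)$ by at most $c(\|x\|+c)k/n$.

As a function of the standard Gaussian vector $\sqrt m\,z$, each $F_T(\Phi(z))$ is $(cL/\sqrt m)$-Lipschitz. Apply Lemma 1 with $H\le2m\xi$ and $d^2N_d\le k$. The expected maximal deviation over the net is at most
$$\frac{CcL}{\sqrt m}\Big(\frac{m\xi+\sqrt{m\xi}}{\sqrt d}+\sqrt{\frac kn}\Big).$$
By (F2) in degree zero, the term $\|x\|^2$ in (1) contributes at most $2Lr/\sqrt{mn}$. Since $d\le m$, the first assertion follows. For the second, take $d=\lfloor\eta m\rfloor$ with $\eta=\eta(\rho)>0$ small. ∎

### 5.4 How much a cluster can overfit

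Write $\bar x_S=|S|^{-1}\sum_{i\in S}x_i$ and $\phi_T=\mathbb EF_T(x)$. Under (2), we have $R(T)=1-2\phi_T$ and $|\phi_T|\le c+c^2$.

**Lemma 2.** *Assume (2) and $m^{-1}\ln n\to\rho$. Fix an integer $j\ge1$ and $\varepsilon>0$. With probability tending to one, the following holds for every $T\in\mathcal T$ and every family of disjoint $j$-element sets $S\subset\{1,\dots,n\}$. All but at most $\varepsilon n$ of the sets satisfy, for every column $t$ of $T$,*
$$\langle\bar x_S,t\rangle\le g_j\min\Big\{\|t\|,\ \frac{\phi_T+\|t\|^2/2}g\Big\}+\varepsilon .$$

*Proof.* Fix $\gamma>g_j$, with $\gamma<1$ if $j\ge2$, and put $\kappa=g/\gamma<1$. Restrict the columns to a fixed $\varepsilon$-net of size $e^{O(m)}$. We will show that all but $\varepsilon n$ sets satisfy
$$\|\bar x_S\|\le\gamma\quad\text{and}\quad F_T(\kappa\bar x_S)\le\phi_T+3\varepsilon.\tag{9}$$
This suffices, because rounding the columns changes $\phi_T$ by $O(\varepsilon)$, and both $\varepsilon$ and $\gamma-g_j$ are arbitrary. Below, $\delta>0$ is a small constant chosen last, and $m$ is large.

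*Step 1: a convex set with a short description.* Choose a multiple $\tau$ of $\varepsilon$ in $[\phi_T+\varepsilon,\phi_T+2\varepsilon]$. For each column $t$, put
$$U_t=\{x:\langle x,t\rangle-\|t\|^2/2>\tau\}.$$
These half-spaces belong to a deterministic family $\mathcal U$ of size $e^{O(m)}$. By (F1), $\mu(\bigcup_tU_t)\le e^{-m\varepsilon^2/(2c^2)}$.

Start with $A=\mathbb R^m$. While some column has $\mu(A\cap U_t)>e^{-m(\rho-\delta)}$, replace $A$ by $A\setminus U_t$. This stops after at most $e^{m(\rho-\delta)}$ steps. The final set $A$ is convex and has measure at least $1-e^{-m\varepsilon^2/(2c^2)}$. As $T$ varies, it takes only $e^{o(n)}$ values.

Fix one such $A$. Call $z$ *bad* if either of the following holds:

- $\|z\|>\gamma$;
- some $U\in\mathcal U$ with $\mu(A\cap U)\le e^{-m(\rho-\delta)}$ contains the closed ball of radius $2\zeta$ about $\kappa z$, where $\zeta=\varepsilon/(2c)$.

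Badness depends only on $A$. If (9) fails, then $\bar x_S$ is bad for the set $A$ obtained from $T$.

*Step 2: a volume estimate.* With $x'\sim\mu$, define
$$B=\Big\{x:\ \|x\|\le1+\delta,\ \ \mathbb P\big(\kappa x+\sqrt{1-\kappa^2}\,x'\in A\big)\ge1-\delta\Big\}.$$
This set is convex by (F4). By Markov's inequality, $\mu(B)\to1$ uniformly in $A$.

Suppose that $z\in B$ is bad because of a half-space $U$, with inward unit normal $u$. Put
$$V(h)=\operatorname{vol}\{x\in B:\langle x-z,u\rangle\ge h\}.$$
Since $B$ is convex with nonempty interior, $V(h)>0$ for $h<0$. Let $X$ be uniform on the set defining $V(-\zeta)$, and let $X'=\kappa X+\sqrt{1-\kappa^2}\,x'$ with $x'$ independent of $X$.

Then $X'\in A\cap U$ with probability at least $1-2\delta$. The data processing inequality gives
$$\frac m2\big(\mathbb E\|X'\|^2-1-\ln\mathsf N(X')\big)=\mathrm{KL}(X'\|\mu)\ge(1-2\delta)m(\rho-\delta)-\ln2 .$$
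As $\mathbb E\|X'\|^2\le(1+\delta)^2$, we get $\mathsf N(X')\le1-g^2+O(\delta)$. On the other hand, (F4) gives $\mathsf N(X')\ge\kappa^2\mathsf N(X)+1-\kappa^2$. Hence, with $\omega=(2\pi e/m)^{m/2}$,
$$\big(V(-\zeta)/\omega\big)^{2/m}=\mathsf N(X)\le1-\gamma^2+O(\delta).\tag{10}$$
For $j=1$ this is impossible, since $\gamma>1$. In that case $B$ contains no bad point when $\delta$ is small.

*Step 3: the probability of a bad average.* Let $j\ge2$. For $z\in B$, put
$$M(z)=\inf_{y\in\mathbb R^m}\int_Be^{\langle x-z,y\rangle}dx .$$
In the situation of Step 2, the function $V$ is log-concave and nonincreasing. So there is $\lambda\ge0$ with $V(h)\le V(-\zeta)e^{-\lambda(h+\zeta)}$ for all $h$. Taking $y=\lambda u$ gives
$$M(z)\le e^{-4\lambda}V(-4)+\int_{-4}^4\lambda e^{\lambda h}V(h)\,dh\le(1+8/\zeta)\,V(-\zeta).$$

For any $z\in B$, we can instead use $\mathbf 1_B(x)\le e^{\lambda((1+\delta)^2-\|x\|^2)}$ and $y=2\lambda z$. Optimizing over $\lambda>0$ gives $M(z)\le\omega((1+\delta)^2-\|z\|^2)^{m/2}$. Together with (10), this shows that every bad $z\in B$ satisfies
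$$M(z)\le\omega\big(1-\max\{\gamma^2,\|z\|^2\}+O(\delta)\big)^{m/2}.\tag{11}$$

Let $B'=\{x\in B:\|x\|\ge1-\delta\}$. On $B'$, the density of $\mu$ is at most $e^{\delta m}/\omega$. Let $p$ be the probability that $x_1,\dots,x_j$ all lie in $B'$ and have a bad average. That average lies in $B$ by convexity.

Write $x_i=z+w_i$ with $w\in W$; the Jacobian is $j^{m/2}$. Apply (F5) to $\varphi(w)=\mathbf 1_B(z+w)e^{\langle w,y\rangle}$. The exponential factors cancel on $W$, so
$$p\le\frac{e^{j\delta m}}{\omega^j}\,j^{m/2}\int_{z\in B\text{ bad}}\Big[\Big(\frac j{j-1}\Big)^{m/2}M(z)\Big]^{j-1}dz .$$

A ball of radius $s$ has volume at most $\omega s^m$. Split the integral into the ball $\|z\|\le\gamma$ and shells of width $\delta$ in $\|z\|^2$. By (11),
$$p^{2/m}\le\max_{\gamma^2\le v\le1}jv\Big(\frac{j(1-v)}{j-1}\Big)^{j-1}+O(\delta).$$
The maximum is strictly below $D^{j-1}$, because $\gamma>g_j$. For small $\delta$, it follows that $n^{j-1}p\to0$ uniformly in $A$. This also holds for $j=1$, where $p=0$.

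*Step 4: the union bound.* Put $l=\lceil\varepsilon n/2\rceil$. The probability that at least $l$ sample points lie outside $B'$ is at most $(en(1-\mu(B'))/l)^l$. The probability that there are $l$ disjoint $j$-sets inside $B'$ with bad averages is at most $(en^jp/l)^l$. Both are eventually below $e^{-n}$. Summing over the $e^{o(n)}$ sets $A$ proves (9). ∎

### 5.5 Partitions that attain the bound

**Lemma 3.** *Let the coordinates of $\sqrt m\,x$ be independent with a law $\nu$ that is Gaussian or finitely supported. Fix $j$, and let $m^{-1}\ln N\to\rho$. Let $\Gamma$ be the maximum of $N^{-1}\sum_S\|\bar x_S\|$ over partitions of $jN$ sample points into $j$-sets. Then $\Gamma\ge g_j(\nu)-o_P(1)$.*

*Proof.* For $j=1$ this is the law of large numbers. Let $j\ge2$, take an admissible $\pi$, and put $\gamma^2=\mathbb E_\pi(j^{-1}\sum X_i)^2$. By convexity of relative entropy, we may assume that $\pi$ is exchangeable.

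Let $K_l$ be the relative entropy of its $l$-variable marginal with respect to $\nu^{\otimes l}$. The increment $K_{l+1}-K_l$ is the mutual information between $X_{l+1}$ and $(X_1,\dots,X_l)$, which is nondecreasing in $l$. Since $K_1=0$, we obtain $K_l\le(l-1)\rho$ for all $l\le j$.

Fix $\delta>0$, put $\eta=\delta/4$, and draw $n'=\lceil e^{m(\rho+\delta)}\rceil$ points. For a set $L$ of at most $j$ points, let $\Lambda_L$ be the likelihood ratio of this marginal against $\nu^{\otimes|L|}$, multiplied over the $m$ coordinates. Call a $j$-set $S$ *good* if
$$\|\bar x_S\|\ge\gamma-\eta\qquad\text{and}\qquad|m^{-1}\ln\Lambda_L-K_{|L|}|\le\eta\quad\text{for all nonempty }L\subseteq S.$$

Under $\pi^{\otimes m}$, this event has probability tending to one. Its actual probability $p$ is therefore at least $\frac12e^{-m(K_j+\eta)}$. Since $\mathbb E[\Lambda_S\mid x_i,\,i\in L]=\Lambda_L$, Markov's inequality shows that two sets sharing $l$ points are both good with probability at most
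$$p\,e^{-m(K_j-K_l-2\eta)}\le2p^2e^{m(K_l+3\eta)}.$$

The expected number of good sets exceeds $4N$. Retain them independently at random so that the expected number becomes $4N$. The expected number of intersecting retained pairs is at most
$$C_jN^2\sum_{l=1}^{j-1}(n')^{-l}e^{m(K_l+3\eta)}=o(N).$$
Delete one set from each such pair. The number of disjoint good sets that remain has mean at least $2N$ and is at most $n'$. It is therefore at least $N$ with probability at least $N/n'$.

By a union bound over subsets, a sample of exactly $jN$ points can be partitioned into good sets with probability at least
$$\frac N{n'}\binom{n'}{jN}^{-1}\ge e^{-2\delta jNm}.$$
As a function of the $jNm$ source symbols, $\Gamma$ is convex and $(jNm)^{-1/2}$-Lipschitz. By (F1), its median is at least $\gamma-\eta-C_\nu\sqrt\delta$, and it concentrates about that median. Let $\delta\to0$ and optimize over $\pi$. ∎

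For $\nu=N(0,1)$ and $j\ge2$, take the exchangeable Gaussian law whose covariance has eigenvalue $jg_j^2$ in the direction $(1,\dots,1)$ and eigenvalue $jD_j/(j-1)$ on its orthogonal complement. Its marginals are standard. By (3), its relative entropy is $(j-1)\rho$. Hence $g_j(\nu)\ge g_j$.

### 5.6 Proofs of Theorems 2 and 3

*Concavity.* For $j>1$, the number $\psi(j)=jg_j^2$ is the largest $a$ satisfying
$$\ln a+(j-1)\ln\frac{j-a}{j-1}\ge(j-1)\ln D .$$
The left side is jointly concave in $(j,a)$, so $\psi$ is concave. Since $1\le\psi(j)\le j$, it is continuous at $1$, and $\psi(j)/j$ is nonincreasing.

*Upper bounds.* Assign each sample point to its nearest codeword. Fix a large integer $J$, and split each cluster into pieces of size $J$ and at most one smaller piece. There are at most $k+n/J$ pieces. By the properties of $\psi$,
$$\sum_S\frac{|S|}ng_{|S|}^2\le g_\beta^2+\varepsilon_J+o(1),\tag{12}$$
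where $\varepsilon_J\to0$ as $J\to\infty$.

Apply Lemma 2 for each $j\le J$. The exceptional pieces have an arbitrarily small effect, because $\max_i\|x_i\|\le C_\rho$ with probability tending to one. For any other piece $S$, with size $j$ and codeword $t$, let $b$ denote the minimum in Lemma 2. Up to $2\varepsilon$, the average of $2F_T$ over $S$ is at most $2g_jb-\|t\|^2$. The two terms in that minimum give
$$2g_jb-\|t\|^2\le g_j^2-(b-g_j)^2,\qquad2g_jb-\|t\|^2\le2\phi_T+2(g_j-g)b.\tag{13}$$

Average the second inequality with weights $|S|/n$, using $b\le c$, Jensen's inequality and (12). Letting $\varepsilon\to0$ and then $J\to\infty$ gives
$$R(T)-R_n(T)\le2c\Delta_\beta+o_P(1)$$
uniformly in $T$.

Next put $q=\sqrt{(R(T)-D)_+}$. We claim that
$$2g_jb-\|t\|^2\le g_j^2-(g+q-g_j)_+^2.\tag{14}$$
If $g+q\le g_j$ or $b\ge g+q$, this follows from the first inequality in (13). Otherwise $q>0$, so $2\phi_T=g^2-q^2$. The second inequality then bounds the left side by
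$$g^2-q^2+2(g_j-g)(g+q)=g_j^2-(g+q-g_j)^2 .$$

The right side of (14) is a concave increasing function of $g_j^2$. Averaging as before gives, uniformly in $T$,
$$R_n(T)\ge D_\beta+(q-\Delta_\beta)_+^2-o_P(1).$$
This proves both inequalities in Theorem 3.

*The opposite deviation.* Split the columns of $T$ into $m$ groups $T_1,\dots,T_m$, each of size at most $\lceil k/m\rceil$. Since $F_T=\max_lF_{T_l}$, (F1) gives
$$\phi_T\le\max_l\phi_{T_l}+c\sqrt{2(\ln m)/m}.$$
By Theorem 1, the generalization error with $\lceil k/m\rceil$ codewords tends to zero. For the best group, therefore,
$$R_n(T)\le R_n(T_l)\le R(T_l)+o_P(1)\le R(T)+o_P(1)$$
uniformly in $T$. The choice $T=0$ shows that the supremum of $R_n(T)-R(T)$ is at least $-o_P(1)$.

*Attainment.* Apply Lemma 3 with $j=\beta$ and $N=\min\{k,\lfloor n/\beta\rfloor\}$. This leaves out $o(n)$ points. For $0<\ell\le c$, use the codewords $\ell\,\bar x_S/\|\bar x_S\|$, repeating one if necessary. By Lemma 3 and (F6),
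$$R_n(T)\le1+\ell^2-2\ell g_\beta+o_P(1),\qquad R(T)\ge1+\ell^2-2\ell g-o(1).$$
Taking $\ell=c$ completes the proof of Theorem 2. Taking $\ell=g_\beta+u$ gives
$$R_n(T)\le D_\beta+u^2+o_P(1),\qquad R(T)\ge D+(\Delta_\beta+u)^2-o(1).$$
The inequalities already proved force equality in both limits. ∎

### 5.7 Proof of Theorem 4

*Reduction to a finite alphabet.* Couple $\nu$ with a finitely supported $\nu'$ so that $\mathbb E(X-X')^2\le\varepsilon^2$. Under the induced coupling of the samples, $(\min_TR_n(T))^{1/2}$ changes by at most $\varepsilon+o_P(1)$.

Applying the coupling kernel independently to each variable of $\pi$ does not increase relative entropy. Doing so in both directions shows that $|g_j(\nu)-g_j(\nu')|\le\varepsilon$ for every $j$. We may therefore assume that $\nu$ has finite support.

We use the identity
$$\min_TR_n(T)=\frac1n\sum_i\|x_i\|^2-\max\sum_S\frac{|S|}n\|\bar x_S\|^2,$$
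where the maximum is over partitions into at most $k$ sets.

*Lower bound on the maximum.* The value $\psi_\nu(\beta)$ is approached by convex combinations of two values $jg_j(\nu)^2$ whose indices have mean $\beta$. The index $j=0$ represents unused codewords. Split the sample accordingly, and apply Lemma 3 and Cauchy–Schwarz to each part. The $o(n)$ points lost in rounding have bounded loss. Thus the maximum is at least $\psi_\nu(\beta)/\beta-o_P(1)$.

*Upper bound on the maximum.* Refine any partition into at most $k+n/J$ pieces of size at most $J$. This cannot decrease the sum.

Fix $\eta>0$. All but $o_P(n)$ points have an empirical coordinate distribution within $\eta$ of $\nu$. By the method of types, for each $j\le J$, the expected number of $j$-sets whose joint type has relative entropy above $(j-1)\rho+\eta$ is at most
$$n^jm^{O(1)}e^{-m((j-1)\rho+\eta)}=o(n).$$

By compactness, all but $o_P(n)$ pieces therefore satisfy $\|\bar x_S\|^2\le g_{|S|}(\nu)^2+\varepsilon_\eta$, where $\varepsilon_\eta\to0$ as $\eta\to0$. Jensen's inequality for $\psi_\nu$, as in (12), bounds the maximum by $\psi_\nu(\beta)/\beta+o_P(1)$ after letting $\eta\to0$ and $J\to\infty$. ∎

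### 5.8 Proof of Proposition 1

By Jensen's inequality, $n\,\mathbb E\sup_T(R(T)-R_n(T))$ is nondecreasing in $n$. At $n=k$, the codewords $c\hat x_i$, where $\hat x=x/\|x\|$, give an expected deviation of at least $2c(1-g)-o(1)$ by (F6). This proves the claim for $n\le mk$. Assume now that $n>mk$.

*Caps.* Let $\sigma$ be the uniform probability measure on the unit sphere. Choose $s_0$ so that $C_u=C(u,s_0)$ has measure $1/k$. A coordinate has density proportional to $(1-s^2)^{(m-3)/2}$. Hence $s_0\to g$, and $\sigma(C(u,s_0+1/m))\ge c_1/k$ for some $c_1=c_1(\rho)>0$.

Let $u,u'$ be independent and uniform on a set $V$ with $\sigma(V)\ge c_1/k$. Put $\alpha=k\sigma(C_u\cap C_{u'})\in[0,1]$ and $s_1=\sqrt{1-D^2}$. By (F6), the event $\langle u,u'\rangle>s_1$ has exponentially small probability. Outside this event, $C_u\cap C_{u'}$ lies in a cap of level $s_0\sqrt{2/(1+s_1)}$. Thus $\mathbb E\alpha\le e^{-2\delta m}$ for some $\delta=\delta(\rho)\in(0,1)$.

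*A codebook tilted towards the sample.* Put $\theta=\sqrt{\delta mk/n}\le1$, and for $l\le n$ define
$$w_l(u)=\prod_{i\le l}\frac{1+\theta\mathbf 1_{C_u}(\hat x_i)}{1+\theta/k}.$$
For fixed $u,u'$, we have $\mathbb Ew_l(u)=1$ and $\mathbb Ew_l(u)w_l(u')\le e^{\delta m\alpha}\le1+e^{\delta m}\alpha$. The average of $w_l$ over any such $V$ therefore has variance at most $e^{-\delta m}$.

Given the sample, let $(u_a)$ be a Poisson process with intensity $\frac k2w_n\,d\sigma$. Except with exponentially small probability, it has between $1$ and $k$ points. Use the codewords $cu_a$, and put $M(x)=\max_a\langle\hat x,u_a\rangle$, with value $-1$ if there are no points. Norms are independent of directions. So, up to an exponentially small error, the expected deviation is
$$2c\,\mathbb E\|x\|\,\big(\mathbb EM(x_n)-\mathbb EM(x)\big).$$

*Comparing a training point with a new point.* Let $Z_s=\frac k2\int_{C(\hat x,s)}w_{n-1}\,d\sigma$. Jensen's inequality in $x_n$ gives $\mathbb P(M(x)<s)\ge\mathbb Ee^{-Z_s}$.

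The last factor of $w_n$ equals $(1+\theta)/(1+\theta/k)$ on $C(\hat x_n,s_0)$, and it is at least $1/(1+\theta/k)$ everywhere. Hence
$$\mathbb P(M(x_n)<s)\le\mathbb E\exp\big(-(1+\theta\mathbf 1_{\{s\ge s_0\}})Z_s\big)+1/k .$$
For $s_0\le s\le s_0+1/m$, the variance bound shows that $Z_s\in[c_1/4,1]$ with probability tending to one. Integrating over $s\in[-1,1]$ gives
$$\mathbb EM(x_n)-\mathbb EM(x)\ge c_2\theta/m-2/k$$
for some $c_2=c_2(\rho)>0$. Finally, $\theta/m=\sqrt{\delta k/(mn)}=e^{-o(m)}$ dominates the exponentially small errors. ∎

## 6 Conclusion

For the sources of Theorem 1 at a positive rate, high dimension speeds up uniform convergence for every coding scheme with bounded reconstructions. For Gaussian $k$-means, the generalization error has order $k/n$ up to $n=mk$ and order $\sqrt{k/(mn)}$ for $mk\le n\le ke^{o(m)}$, apart from one logarithm. At a fixed integer training ratio, the single equation (3) determines its exact limit and the optimal bound on the expected error in terms of the empirical error.

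Two questions remain open. We have not found the exact generalization error for non-Gaussian sources or for sparse coding. We have also determined the expected error only for the worst near-minimizer; for the exact empirical minimizer, Theorem 3 gives an upper bound.
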